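# A short proof of the transfer bound for linear feature learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maurer's dimension-free bound for learning to learn is proved with its original hypotheses and constants. A three-line inequality replaces the centered loss of one observation by a random linear form. Successive replacements form a supermartingale, which gives both the complexity terms and the confidence term. No symmetrization lemma, Gaussian comparison theorem, contraction theorem or bounded difference inequality is invoked.

## 1 Introduction

Imagine a workshop that calibrates sensors. Each sensor arrives with $m$ labelled readings, too few to fit a high-dimensional model. The workshop therefore projects the readings onto a $d$-dimensional subspace before it runs ridge regression, and it chooses the subspace that works best for the $n$ sensors in its records. How well will this choice serve the next sensor?

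To make the question precise, identify a sensor with a distribution of inputs in the unit ball of a Hilbert space and outputs in $[0,1]$. Following Baxter [1], suppose that these distributions are themselves drawn independently from a common law. The records are the resulting samples $(\mathbf x^l,\mathbf y^l)$, $l=1,\dots,n$. Write $\omega_{\lambda^{-1}P}$ for ridge regression with parameter $\lambda$ after the projection $P$. Let $\hat\ell$ denote training error, $R_\rho$ the expected test error on a new task, and $C$ the second moment operator of the inputs. Maurer [8] gave the following answer.

**Theorem 1.** *Fix $\lambda>0$, $d\ge1$ and $\delta\in(0,1]$. With probability greater than $1-\delta$, every orthogonal projection $P$ of rank $d$ satisfies*

$$R_\rho(\omega_{\lambda^{-1}P})\le\frac1n\sum_{l=1}^n\hat\ell_{\omega_{\lambda^{-1}P}}(\mathbf x^l,\mathbf y^l)+\frac{\sqrt{8\pi d}}{\lambda}\left(2\sqrt{\frac{\|C\|_\infty}{m}}+\sqrt{\frac1n}\right)+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

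The main result of [8], Theorem 2 below, covers general algorithms, losses and linear feature maps. Our subject is its proof.

The original argument rests on Slepian's lemma. The shortest later route known to us substitutes Maurer's vector contraction inequality [9]. That route still makes three passes over the sample. Symmetrization introduces a second sample and random signs. An induction over the signs removes the nonlinearity. Finally, the martingale behind McDiarmid's inequality turns an expectation into a tail bound.

We show that one pass is enough. An independent copy of a maximizer allows a centered loss, whatever its distribution, to be replaced directly by a random linear form. The replacement can then be done inside the martingale argument that the confidence term requires anyway.

Section 2 states Theorem 2. Section 3 contains the replacement argument, and Section 4 obtains the theorem from it by two substitutions. Section 5 derives Theorem 1, and Section 6 discusses earlier proofs and the ideas taken from them.

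## 2 Overview

We use the setting of [8]. Inputs lie in a real separable Hilbert space $H$ with unit ball $B_1(H)$. The weight vector $u\in H$ incurs the loss $\ell(\langle u,x\rangle,y)$ on the pair $(x,y)$, where $\ell:\mathbb R\times[0,1]\to[0,\infty)$. Losses and algorithms are taken to be measurable.

### 2.1 Algorithms and feature maps

An algorithm is a map $w:(H\times[0,1])^m\to H$. Its empirical loss is

$$\hat\ell_w(\mathbf x,\mathbf y)=\frac1m\sum_{i=1}^m\ell(\langle w(\mathbf x,\mathbf y),x_i\rangle,y_i).$$

Let $\mathbf G(\mathbf x)=(\langle x_i,x_j\rangle)_{i,j}$ be the Gram matrix and $\|\cdot\|_{Fr}$ the Frobenius norm.

**Definition 1.** *The algorithm $w$ is 1-bounded if $\|w(\mathbf x,\mathbf y)\|\le1$ and $\hat\ell_w(\mathbf x,\mathbf y)\le1$ for every sample. It has kernel stability $L$ if, for all $\mathbf x,\mathbf x',\mathbf y$,*

$$\hat\ell_w(\mathbf x,\mathbf y)-\hat\ell_w(\mathbf x',\mathbf y)\le\frac Lm\|\mathbf G(\mathbf x)-\mathbf G(\mathbf x')\|_{Fr}.$$

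A bounded positive semidefinite operator $D$ defines the modified algorithm

$$w_D(\mathbf x,\mathbf y)=D^{1/2}w(D^{1/2}\mathbf x,\mathbf y),$$

where $D^{1/2}$ acts on each input. Its empirical loss is $\hat\ell_{w_D}(\mathbf x,\mathbf y)=\hat\ell_w(D^{1/2}\mathbf x,\mathbf y)$.

### 2.2 Tasks and environments

A task $\mu$ is a probability measure on $B_1(H)\times[0,1]$, and an environment $\rho$ is a probability measure on tasks. The transfer risk is

$$R_\rho(w)=\mathbb E_{\mu\sim\rho}\,\mathbb E_{(\mathbf x,\mathbf y)\sim\mu^m}\,\mathbb E_{(x,y)\sim\mu}\,\ell(\langle w(\mathbf x,\mathbf y),x\rangle,y).$$

Let $\hat\rho$ be the law of a sample obtained by drawing $\mu\sim\rho$ and then $(\mathbf x,\mathbf y)\sim\mu^m$. The data $(\mathbf x^l,\mathbf y^l)_{l\le n}$ are independent draws from $\hat\rho$. The covariance operator is given by $Cu=\mathbb E_{\mu\sim\rho}\mathbb E_{(x,y)\sim\mu}\langle u,x\rangle x$.

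### 2.3 The bound for learning to learn

Write $\|\cdot\|_p$ for the Schatten norms. For a set $\mathcal D$ of operators put $\|\mathcal D\|_2=\sup_{D\in\mathcal D}\|D\|_2$.

**Theorem 2** (Maurer [8, Theorem 2]). *Let $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$, and let $w$ be 1-bounded with kernel stability $L$. Assume that $\ell(\cdot,y)$ is $M(K)$-Lipschitz on $[-K,K]$ for all $K>0$ and $y\in[0,1]$. Fix an environment $\rho$, a set $\mathcal D$ of bounded positive semidefinite operators, and $\delta\in(0,1]$. With probability greater than $1-\delta$, every $D\in\mathcal D$ satisfies*

$$\begin{aligned}R_\rho(w_D)\le{}&\frac1n\sum_{l=1}^n\hat\ell_{w_D}(\mathbf x^l,\mathbf y^l)+\sqrt{\frac{2\pi}m}\,M\big(\|D\|_\infty^{1/2}\big)\|D\|_q^{1/2}\|C\|_p^{1/2}\\&+\sqrt{\frac{2\pi}n}\,L\|\mathcal D\|_2+\sqrt{\frac{\ln(1/\delta)}{2n}}.\end{aligned}$$

To cover $D=0$ we set $M(0)=0$.

### 2.4 Proof strategy

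As in [7, 8], we pass through the expected training error

$$\bar\ell(D)=\mathbb E_{(\mathbf x,\mathbf y)\sim\hat\rho}\,\hat\ell_{w_D}(\mathbf x,\mathbf y).$$

We compare $R_\rho(w_D)$ with $\bar\ell(D)$, and then $\bar\ell(D)$ with its empirical average. Both comparisons are instances of Theorem 3 below. In the first, the parameter is a weight vector and an observation is one example. In the second, the parameter is $D$ and an observation is a whole sample.

## 3 Notation and auxiliary results

### 3.1 Operators and exponential moments

The Hilbert–Schmidt operators on $H$ form a separable Hilbert space with inner product $\langle A,A'\rangle_2=\operatorname{tr}(A^*A')$. The rank-one operator $J_{x,x'}:u\mapsto\langle u,x\rangle x'$ satisfies

$$\langle D,J_{x,x'}\rangle_2=\langle Dx,x'\rangle,\qquad\|J_{x,x'}\|_2=\|x\|\,\|x'\|.\tag{1}$$

Hölder's inequality for Schatten norms [14] gives $\operatorname{tr}(DC)\le\|D\|_q\|C\|_p$.

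We also use Hoeffding's lemma [4]: if $\xi$ takes values in an interval of length 1, then

$$\ln\mathbb Ee^{\beta\xi}\le\beta\,\mathbb E\xi+\beta^2/8\qquad(\beta\in\mathbb R).\tag{2}$$

This follows from Taylor's formula. The second derivative of the left side in $\beta$ is the variance of $\xi$ under a tilted law, so it is at most $1/4$.

### 3.2 Replacing losses by linear forms

Let $T$ be a nonempty subset of a real separable Hilbert space $\mathcal K$, with $\|t\|\le r$ for all $t\in T$. Let $Z$ be a random observation and $f(t,z)$ a bounded real function. Assume there are vectors $a_1(z),\dots,a_N(z)\in\mathcal K$ such that

$$f(s,z)-f(t,z)\le\Big(\sum_j\langle s-t,a_j(z)\rangle^2\Big)^{1/2}\quad\text{for all }s,t\in T\text{ and all }z,\tag{3}$$

and that $v=\mathbb E\sum_j\|a_j(Z)\|^2$ is finite. Define

$$\bar f(t)=\mathbb Ef(t,Z),\qquad h(t,z)=\bar f(t)-f(t,z),\qquad V=\sqrt{2\pi}\sum_j\gamma_ja_j(Z),$$

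where the $\gamma_j$ are standard normal, independent of each other and of $Z$.

The vectors $V$ and $-V$ have the same law, and $\mathbb E\|V\|^2=2\pi v$. Given $Z$, the variable $\langle s-t,V\rangle$ is centered normal. Since $\mathbb E|\gamma_1|=\sqrt{2/\pi}$, condition (3) says exactly that

$$f(s,Z)-f(t,Z)\le\tfrac12\,\mathbb E_\gamma|\langle s-t,V\rangle|.\tag{4}$$

**Lemma 1.** *If $T$ is finite, then for every function $g:T\to\mathbb R$,*

$$\mathbb E\max_t\,[g(t)+h(t,Z)]\le\mathbb E\max_t\,[g(t)+\langle t,V\rangle].$$

*Proof.* Let $\tau=\tau(Z)$ attain the maximum on the left, with ties broken in a fixed order. Let $\tau'$ have the law of $\tau$ and be independent of $(Z,\gamma)$. Then $\mathbb Eg(\tau)=\mathbb Eg(\tau')$ and $\mathbb E\bar f(\tau)=\mathbb E\bar f(\tau')=\mathbb Ef(\tau',Z)$. Hence

$$\begin{aligned}\mathbb E\max_t\,[g(t)+h(t,Z)]&=\mathbb E\big[g(\tau)+f(\tau',Z)-f(\tau,Z)\big]\\&\le\tfrac12\,\mathbb E\big[g(\tau)+g(\tau')+|\langle\tau'-\tau,V\rangle|\big]\\&\le\tfrac12\,\mathbb E\max_t\,[g(t)+\langle t,V\rangle]+\tfrac12\,\mathbb E\max_t\,[g(t)-\langle t,V\rangle].\end{aligned}$$

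The second line is (4), applied with $(Z,\tau')$ fixed. For the third, put whichever of $\tau,\tau'$ has the larger inner product with $V$ into the first maximum, and the other into the second. The last two expectations are equal because $V$ is symmetric. ∎

**Theorem 3.** *Let $Z_1,\dots,Z_n$ be independent copies of $Z$, and put*

$$\Phi=\sup_{t\in T}\sum_{i=1}^nh(t,Z_i),\qquad B=r\sqrt{2\pi nv}.$$

*(i) $\mathbb E\Phi\le B$.*

*(ii) If $f$ takes values in $[0,1]$ and $\delta\in(0,1]$, then $\Phi\le B+\sqrt{n\ln(1/\delta)/2}$ with probability greater than $1-\delta$.*

*Proof.* First let $T$ be finite. Take independent copies $V_1,\dots,V_n$ of $V$, independent also of the $Z_i$. For $0\le k\le n$ set

$$U_k=\mathbb E_{V_{k+1},\dots,V_n}\max_t\Big[\sum_{i\le k}h(t,Z_i)+\sum_{i>k}\langle t,V_i\rangle\Big].$$

Then $U_n=\Phi$. The $V_i$ are independent and centered, so

$$U_0\le r\Big(\mathbb E\Big\|\sum_iV_i\Big\|^2\Big)^{1/2}=B.$$

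Apply Lemma 1 to the $k$-th summand of $U_k$, with $g$ the sum of all the others, and average over $V_{k+1},\dots,V_n$. This gives

$$\mathbb E[U_k\mid Z_1,\dots,Z_{k-1}]\le U_{k-1},\tag{5}$$

and (i) follows.

If $f$ takes values in $[0,1]$, changing $Z_k$ changes every $h(t,Z_k)$, and hence $U_k$, by at most 1. By (2) and (5), for $\beta>0$,

$$\mathbb E[e^{\beta U_k}\mid Z_1,\dots,Z_{k-1}]\le e^{\beta U_{k-1}+\beta^2/8}.$$

Iterating, we obtain

$$\mathbb Ee^{\beta\Phi}\le e^{\beta B+n\beta^2/8}.\tag{6}$$

For general $T$, the functions $h(\cdot,z)$ are bounded and, by (3), continuous. Choose increasing finite subsets of $T$ with dense union. Their maxima increase to $\Phi$, so (i) and (6) pass to the limit.

To finish (ii) for $\delta<1$, take $\varepsilon=\sqrt{n\ln(1/\delta)/2}$ and $\beta=4\varepsilon/n$. Since $\mathbf 1_{\{u>0\}}<e^{\beta u}$ for every real $u$,

$$\Pr\{\Phi>B+\varepsilon\}<e^{-\beta\varepsilon+n\beta^2/8}=\delta.$$

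For $\delta=1$ the claim follows from (i). ∎

## 4 Proof of Theorem 2

### 4.1 Estimating the error within the future task

Fix $D$ and a task $\mu$, and write $M=M(\|D\|_\infty^{1/2})$. In Section 3.2 take $T=B_1(H)$, $Z=(x,y)\sim\mu$, $N=1$ and

$$f(t,Z)=\ell(\langle t,D^{1/2}x\rangle,y),\qquad a_1(Z)=MD^{1/2}x.$$

Condition (3) holds because $|\langle t,D^{1/2}x\rangle|\le\|D\|_\infty^{1/2}$. Also $f$ is bounded: 1-boundedness, applied to $m$ copies of $(0,y)$, gives $\ell(0,y)\le1$, so $0\le f\le1+M\|D\|_\infty^{1/2}$.

The vector $w(D^{1/2}\mathbf x,\mathbf y)$ always lies in $T$. Theorem 3(i), with $m$ observations, therefore gives

$$\mathbb E_{(\mathbf x,\mathbf y)\sim\mu^m}\Big[\mathbb E_{(x,y)\sim\mu}\,\ell(\langle w_D(\mathbf x,\mathbf y),x\rangle,y)-\hat\ell_{w_D}(\mathbf x,\mathbf y)\Big]\le M\sqrt{\frac{2\pi}m\,\mathbb E_{(x,y)\sim\mu}\langle Dx,x\rangle}.$$

Average over $\mu\sim\rho$. The inequalities of Jensen and Hölder yield

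$$R_\rho(w_D)-\bar\ell(D)\le M\sqrt{\frac{2\pi}m\operatorname{tr}(DC)}\le\sqrt{\frac{2\pi}m}\,M\,\|D\|_q^{1/2}\|C\|_p^{1/2}.\tag{7}$$

This holds for every $D$ and does not involve the data.

### 4.2 Predicting the training error of the future task

We may assume $\|\mathcal D\|_2<\infty$. Otherwise the bound is infinite unless $L=0$. In that case $\hat\ell_{w_D}$ does not depend on $D$, and we can replace $\mathcal D$ by $\{0\}$ in this subsection.

Let $\mathcal K$ be the space of Hilbert–Schmidt operators. Take $T=\mathcal D$, $r=\|\mathcal D\|_2$, $Z=(\mathbf x,\mathbf y)\sim\hat\rho$ and

$$f(D,Z)=\hat\ell_w(D^{1/2}\mathbf x,\mathbf y)\in[0,1],\qquad a_{ij}(Z)=\frac LmJ_{x_i,x_j}\quad(1\le i,j\le m).$$

By (1), $\mathbf G(D^{1/2}\mathbf x)_{ij}=\langle D,J_{x_i,x_j}\rangle_2$, so kernel stability is precisely condition (3). The inputs lie in the unit ball, so (1) also gives $v\le L^2$. By Theorem 3(ii), with probability greater than $1-\delta$, every $D\in\mathcal D$ satisfies

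$$\bar\ell(D)-\frac1n\sum_{l=1}^n\hat\ell_{w_D}(\mathbf x^l,\mathbf y^l)\le\sqrt{\frac{2\pi}n}\,L\|\mathcal D\|_2+\sqrt{\frac{\ln(1/\delta)}{2n}}.\tag{8}$$

Adding (7) and (8) proves Theorem 2. ∎

## 5 Regularized least squares regression

For completeness we derive Theorem 1, first checking the hypotheses of Theorem 2 along the lines of [8]. Let $\ell$ be the square loss, for which $M(K)=2(K+1)$, and let

$$\omega(\mathbf x,\mathbf y)=\arg\min_{u\in H}\Big[\frac1m\sum_i(\langle u,x_i\rangle-y_i)^2+\|u\|^2\Big].$$

**Proposition 1** ([8]). *The algorithm $\omega$ is 1-bounded and has kernel stability 2.*

*Proof.* Comparison with $u=0$ gives $\hat\ell_\omega+\|\omega\|^2\le1$. Let $e_i=y_i-\langle\omega,x_i\rangle$ be the residuals. The gradient vanishes at the minimizer, so

$$\omega=\frac1m\sum_ie_ix_i,\qquad\mathbf e=(I+\mathbf G/m)^{-1}\mathbf y,\qquad\|\mathbf e\|\le\sqrt m.\tag{9}$$

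For a second sample with the same outputs, we have $\mathbf e-\mathbf e'=(mI+\mathbf G)^{-1}(\mathbf G'-\mathbf G)\mathbf e'$. The difference of the empirical losses is therefore

$$\frac{\|\mathbf e\|^2-\|\mathbf e'\|^2}m\le\frac2{\sqrt m}\|\mathbf e-\mathbf e'\|\le\frac2m\|\mathbf G-\mathbf G'\|_{Fr}.\qquad∎$$

*Proof of Theorem 1.* Apply Theorem 2 to the operators $D=\lambda^{-1}P$, with $q=1$ and $p=\infty$. Here $\|D\|_\infty=1/\lambda$, $\|D\|_1=d/\lambda$ and $\|D\|_2=\sqrt d/\lambda$. The two complexity terms are

$$(\lambda^{-1}+\lambda^{-1/2})\sqrt{\frac{8\pi d\,\|C\|_\infty}m}\qquad\text{and}\qquad\frac1\lambda\sqrt{\frac{8\pi d}n}.$$

This proves the claim for $\lambda\le1$.

If $\lambda>1$, then (9) gives $\|\omega(D^{1/2}\mathbf x,\mathbf y)\|\le\lambda^{-1/2}$ for inputs in the unit ball. In Section 4.1 we may thus take $T$ to be the ball of this radius, which multiplies the first term by $\lambda^{-1/2}$. Since $\lambda^{-3/2}+\lambda^{-1}\le2/\lambda$, the claim follows again. ∎

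## 6 Related work

### 6.1 Proofs of bounds for learning to learn

The model is Baxter's [1]. The passage through the expected training error comes from [7], and the use of rank-one operators and Hölder's inequality comes from [8]. The proof in [8] combines symmetrization, a comparison of Rademacher and Gaussian averages, two uses of Slepian's lemma, and McDiarmid's inequality [11]. Later analyses such as [3, 10] also proceed through Gaussian averages.

The closest earlier work is [9], which removes Slepian's lemma from arguments of this kind and includes learning to learn among its examples. Its Gaussian version, combined with symmetrization and McDiarmid's inequality, recovers the constants of Theorem 2. Avoiding Slepian's lemma is therefore Maurer's achievement.

### 6.2 Contraction and replacement

The one-step lemma of [9, Lemma 7] extends an argument of Meir and Zhang [12] for the contraction principle of Ledoux and Talagrand [6]. We take two devices from it: writing a Euclidean norm as a Gaussian first moment, as in (4), and splitting an absolute value between two maxima, as at the end of Lemma 1. Rewriting an expected risk by means of an independent copy is familiar from stability analysis [2].

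The difference is that the lemma of [9] treats a fixed loss multiplied by a random sign, whereas Lemma 1 treats the centered random loss itself, with no longer a proof. This removes symmetrization. It also makes the intermediate quantities $U_k$ a supermartingale in the observed data. The separate inductions behind contraction and McDiarmid's inequality then become the single recursion (5), to which Hoeffding's exponential argument applies directly.

Potentials that combine an observed past with a simulated future, as $U_k$ does, appear in online learning as the *random playouts* of Rakhlin, Shamir and Sridharan [13]. There a one-step inequality of the same shape as Lemma 1 is posed as an assumption and checked in examples. Khribch and Chérief-Abdellatif [5] avoid symmetrization in a different setting, that of sums with independent centered scalar coefficients under a tail envelope. Our contribution is the direct proof of Lemma 1 and the resulting one-pass proof of Theorem 2.

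## Appendix: Glossary of notation

| Notation | Meaning | Section |
|---|---|---|
| $w_D$, $\hat\ell_w$ | algorithm with feature map $D^{1/2}$; empirical loss | 2.1 |
| $\mathbf G$, $L$ | Gram matrix; kernel stability | 2.1 |
| $\rho$, $\hat\rho$ | law of a task; law of a sample | 2.2 |
| $R_\rho$, $C$ | transfer risk; covariance operator | 2.2 |
| $M(K)$ | Lipschitz constant of the loss on $[-K,K]$ | 2.3 |
| $\bar\ell(D)$ | expected training error | 2.4 |
| $J_{x,x'}$ | the operator $u\mapsto\langle u,x\rangle x'$ | 3.1 |
| $h$, $V$ | centered loss; random vector that replaces it | 3.2 |
| $U_k$ | expected maximum with the last $n-k$ losses replaced | 3.2 |
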